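# EXISTENCE THEOREMS FOR THE COMPLEMENTARITY PROBLEM WITH P-FUNCTIONS IN $L^2$

Claude

*Autonomous unpublished manuscript*

We study the system $z\ge 0$, $F(z)\ge 0$, $\langle z,F(z)\rangle=0$ in $L^2(\mu)$, assuming neither monotonicity nor compactness of $F$. We prove unique solvability for hemicontinuous uniform P-functions with a one-sided modulus of continuity that is a small multiple of $t\log^2(1/t)$. For hemicontinuous $P_*(\kappa)$-maps, we prove unique solvability of every Tikhonov regularization under a one-sided Hölder condition with an explicit exponent. These results extend the Browder–Minty theory. When the quadratic bound in the P-condition is replaced by an arbitrary superlinear gauge and the space is separable, continuity guarantees a solution if and only if $\mu$ is purely atomic.

## 1. INTRODUCTION

Let $\mu$ be a $\sigma$-finite measure, let $H=L^2(\mu)$, and let $K$ be the cone of nonnegative functions in $H$. Given $F:K\to H$, we seek $z\in H$ with

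$$z\ge 0,\quad F(z)\ge 0,\quad \langle z,F(z)\rangle=0. \tag{1}$$

Counting measure on $n$ points gives the usual problem in $R^n$.

In $R^n$, continuity and suitable growth at infinity are enough for existence. Parida and Roy (1982) obtained several such theorems from one alternative: an unsolvable problem has an unbounded family of points with special sign properties. Their first theorem covers the strongly copositive maps of Karamardian (1972) and the uniform P-functions of Moré (1974).

That alternative rests on Brouwer's theorem, which fails in infinite dimensions (Kakutani 1943), even for Lipschitz maps (Benyamini and Sternfeld 1983). Existence theory in function spaces therefore relies on monotonicity (Minty 1962, Browder 1965, Hartman and Stampacchia 1966), or on assumptions of compactness or order (see Isac 1992). Linear operators of P-type have been studied by Borwein and Dempster (1989) and by Kannan and Sivakumar (2016). We ask whether the nonlinear P-property can itself take the place of monotonicity. We know of no earlier treatment of this question.

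With the definitions of Section 2, our results are as follows.

1. If $F$ is a hemicontinuous uniform P-function with constant $c$, and has one-sided rate $Ac\log^2(1/t)$ with $A<4$, then (1) has a unique solution (Theorem 1).
2. If $F$ is a hemicontinuous $P_*(\kappa)$-map satisfying a one-sided Hölder condition with exponent above an explicit $\alpha_\kappa<1$, then the problem for $F+\lambda I$ has a unique solution for every $\lambda>0$ (Theorem 2). Here $\alpha_\kappa\sim\kappa^2$ as $\kappa\to0$.
3. If $\mu$ is purely atomic, (1) is solvable for every continuous $\varphi$-uniform P-function, whatever the gauge $\varphi$ (Theorem 3).
4. If $H$ is separable and $\mu$ is not purely atomic, the last statement is false, even for maps with a prescribed modulus of continuity arbitrarily close to Lipschitz (Theorem 4).

For Lipschitz maps, the existence assertions in the first two results follow from the classical method of continuity. That method needs a value of $\lambda$ for which the problem for $F+\lambda I$ is already known to be solvable, and our hypotheses supply none. We work instead with the radius $h(\lambda)$ of the largest ball of right-hand sides for which this problem has no solution. The P-property prevents $h$ from decreasing quickly, while the one-sided condition forces it to. Hence $h$ vanishes.

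Remark 4 lists the cases that we leave open.

## 2. NOTATIONS AND PRELIMINARIES

The positive and negative parts of a function $a$ are $a^+$ and $a^-$. When two points $x,x'$ are under discussion, we write $\Delta x=x-x'$ and $\Delta F=F(x)-F(x')$, and similarly for other quantities. $F$ is *hemicontinuous* if it is continuous from each segment in $K$ into the weak topology of $H$.

$F$ is a *uniform P-function* with constant $c>0$ if, for all $x,x'\in K$,

$$\int(\Delta x\,\Delta F)^+\,d\mu\ \ge\ c\|\Delta x\|^2. \tag{2}$$

In $R^n$ this is Moré's condition, up to a factor $n$ in the constant. Every strongly monotone map satisfies it.

A *gauge* is a nondecreasing function $\varphi$ on $[0,\infty)$ that vanishes only at $0$ and has $\varphi(t)/t\to\infty$ as $t\to\infty$. In analogy with uniform monotonicity, $F$ is a *$\varphi$-uniform P-function* if

$$\int(\Delta x\,\Delta F)^+\,d\mu\ \ge\ \varphi(\|\Delta x\|). \tag{3}$$

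Following Kojima *et al.* (1991) and Zhao and Han (1999), $F$ is a *$P_*(\kappa)$-map*, $\kappa\ge0$, if

$$\int(\Delta x\,\Delta F)^-\,d\mu\ \le\ (1+4\kappa)\int(\Delta x\,\Delta F)^+\,d\mu. \tag{4}$$

The case $\kappa=0$ is monotonicity.

$F$ has *one-sided rate* $\Lambda$ if there is a $t_0>0$ such that

$$\langle\Delta x,\Delta F\rangle\ \ge\ -\Lambda(\|\Delta x\|)\,\|\Delta x\|^2\quad\text{whenever }0<\|\Delta x\|\le t_0. \tag{5}$$

This holds if $F$ has modulus of continuity $t\Lambda(t)$. It also holds, for every $\Lambda\ge0$, if $F$ is monotone.

Let $\Gamma$ be the set of pairs $(x,y)\in K\times H$ such that $x$ solves (1) for the map $F-y$. Equivalently, $\langle v-x,F(x)-y\rangle\ge0$ for all $v\in K$. Any two pairs in $\Gamma$ satisfy

$$\Delta x\,(\Delta y-\Delta F)=x\,(F(x')-y')+x'\,(F(x)-y)\ge0\quad\text{a.e.} \tag{6}$$

Hence each of (2), (3) and (4) remains true with $\Delta y$ in place of $\Delta F$. For $\lambda\ge0$ put

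$$h(\lambda)=\sup_{w\in H}\ \inf_{(x,y)\in\Gamma}\|y+\lambda x-w\|,\qquad
\varepsilon(\lambda)=\sup_{x,x'\in K}\big\{-\langle\Delta x,\Delta F\rangle-\lambda\|\Delta x\|^2\big\}.$$

Both take values in $[0,\infty]$, and $\varepsilon$ is nonincreasing.

We shall use the extension theorem of Kirszbraun (1934), in the Hilbert space form of Valentine (1945).

*Lemma 1* — A Lipschitz map from a subset of $H$ into $H$ extends to all of $H$ with the same Lipschitz constant.

## 3. MAIN RESULTS

The first lemma limits the rate at which $h$ can decrease.

*Lemma 2* — Let $0\le a<b$. Suppose that there are a function $m>0$ and a continuous function $\rho\ge0$ on $[a,b]$ such that, for $\lambda\in[a,b]$ and any two pairs in $\Gamma$, the vector $Z=\Delta y+\lambda\Delta x$ satisfies

$$\|Z\|\ge m(\lambda)\|\Delta x\|,\qquad \langle\Delta x,Z\rangle\ge-\rho(\lambda)\|Z\|^2. \tag{7}$$

Then $h(b)\ge h(a)\exp\big(-\int_a^b\rho\big)$.

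PROOF : Fix $\lambda\in[a,b]$ and suppose $0<r<h(\lambda)$. Write $z=y+\lambda x$ for $(x,y)\in\Gamma$, and choose $w$ such that $\|z-w\|\ge r$ for all these $z$.

By (7), $z$ determines $x$. For $M>0$, the map $z\mapsto x-Mz$ is Lipschitz with constant

$$B=\big(m(\lambda)^{-2}+2M\rho(\lambda)+M^2\big)^{1/2}.$$

Extend it by Lemma 1, and write its value at $w$ as $\xi-Mw$. Then

$$\|(x-\xi)-M(z-w)\|\le B\|z-w\|\quad\text{on }\Gamma.$$

For $\delta>0$ we have

$$y+(\lambda+\delta)x-(w+\delta\xi)=(1+\delta M)(z-w)+\delta\big[(x-\xi)-M(z-w)\big].$$

The norm of this vector is at least $(1-\delta(B-M))\|z-w\|$. Since $B-M\to\rho(\lambda)$ as $M\to\infty$, it follows that

$$h(\lambda+\delta)\ge(1-\delta\rho(\lambda))\,h(\lambda)\quad\text{whenever }\delta\rho(\lambda)<1.$$

Multiply these inequalities along a partition of $[a,b]$ and let the mesh tend to zero. ∎

The next lemma bounds $h$ from above. Its proof uses the minimax argument of Minty (1962) and Debrunner and Flor (1964). The approximate solutions in it are modelled on the enlargements of Burachik *et al.* (1997).

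*Lemma 3* — Let $F$ be hemicontinuous, let $\theta>1$ and $\lambda>0$, and put $\lambda_j=\theta^j\lambda$ and $\varepsilon_j=\varepsilon(\lambda_j)$. Suppose that $\Sigma=\sum_{j\ge0}\sqrt{\lambda_j\varepsilon_j}$ is finite. Then $\Gamma$ is closed, and

$$h(\theta\lambda)\le 2\theta^{3/2}(\theta-1)^{-1/2}\,\Sigma.$$

PROOF : Call $(x,y)\in K\times H$ *$j$-admissible* if

$$\langle u-x,F(u)-y\rangle+\lambda_j\|u-x\|^2\ge-\varepsilon_j\quad\text{for all }u\in K. \tag{8}$$

(a) *Suppose $(x_j,y_j)$ is $j$-admissible for each $j$, with $\lambda_j\|x_j-x\|\to0$ and $y_j\to y$. Then $(x,y)\in\Gamma$.*

Fix $v\in K$ and put

$$\eta_j=(\lambda_j\|x_j-x\|+\lambda_j\varepsilon_j)^{1/2}+1/j,\qquad s_j=\eta_j/\lambda_j,\qquad u_j=x+s_j(v-x).$$

Then $\eta_j\to0$, and $u_j\in K$ for large $j$. Also $\varepsilon_j/s_j\le\eta_j$, and $e_j=(u_j-x_j)/s_j$ tends to $v-x$ in norm. Taking $u=u_j$ in (8) and dividing by $s_j$ gives

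$$\langle e_j,F(u_j)-y_j\rangle+\eta_j\|e_j\|^2\ge-\eta_j.$$

Since $F(u_j)\to F(x)$ weakly, we obtain $\langle v-x,F(x)-y\rangle\ge0$. This proves (a).

Every pair in $\Gamma$ is $j$-admissible for all $j$, and so is every limit of such pairs. Applying (a) to a constant sequence shows that $\Gamma$ is closed.

(b) *For every $j$ and every $w\in H$ there is a $j$-admissible pair with $y+\lambda_{j+1}x=w$.*

Put $G=F+\lambda_jI$. With $y=w-\lambda_{j+1}x$, the left side of (8) is

$$f_u(x)=\langle u-x,\ G(u)-w+(\lambda_{j+1}-\lambda_j)x\rangle,$$

a strongly concave quadratic function of $x$. Given finitely many $u_k\in K$ and convex weights $\beta_k$, the point $\bar u=\sum\beta_ku_k$ satisfies

$$\sum_k\beta_kf_{u_k}(\bar u)=\tfrac12\sum_{k,l}\beta_k\beta_l\langle u_k-u_l,G(u_k)-G(u_l)\rangle\ge-\varepsilon_j.$$

By the minimax theorem, some $x$ in the convex hull of the $u_k$ has $f_{u_k}(x)\ge-\varepsilon_j$ for all $k$. The sets $\{x\in K:f_u(x)\ge-\varepsilon_j\}$ are therefore weakly compact sets with the finite intersection property. A common point proves (b).

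(c) Given $w$, use (b) to choose $j$-admissible pairs $(x_j,y_j)$ with

$$y_0+\lambda_1x_0=w,\qquad y_j+\lambda_{j+1}x_j=y_{j-1}+\lambda_{j+1}x_{j-1}\quad(j\ge1).$$

Put $D_j=x_j-x_{j-1}$, so that $y_j-y_{j-1}=-\lambda_{j+1}D_j$. Add the inequalities (8) for the indices $j-1$ and $j$ at the point $u=(x_{j-1}+x_j)/2$. The terms in $F(u)$ cancel, and we find

$$\tfrac12(\lambda_{j+1}-\lambda_j)\|D_j\|^2\le2\varepsilon_{j-1}.$$

Hence

$$\lambda_{j+1}\|D_j\|\le2\theta^{3/2}(\theta-1)^{-1/2}\sqrt{\lambda_{j-1}\varepsilon_{j-1}}.$$

The right side is summable. So $(x_j,y_j)$ converges to a pair $(x,y)$, and $\lambda_j\|x_j-x\|\le\sum_{k>j}\lambda_k\|D_k\|\to0$. By (a), $(x,y)\in\Gamma$. Finally,

$$y+\lambda_1x-w=-\sum_{j\ge1}(\lambda_{j+1}-\lambda_1)D_j,$$

which gives the bound on $h(\theta\lambda)$. ∎

We apply Lemma 3 when $F$ has one-sided rate $\Lambda(t)=C\log^2(1/t)$ or $\Lambda(t)=Ct^{\alpha-1}$, where $C>0$ and $0<\alpha<1$. After reducing $t_0$, the function $\Lambda$ decreases and $t^2\Lambda(t)$ increases on $(0,t_0]$.

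If $\|\Delta x\|>t_0$, divide the segment from $x'$ to $x$ into equal parts of length between $t_0/2$ and $t_0$. Summing (5) over the parts gives $\langle\Delta x,\Delta F\rangle\ge-\Lambda(t_0/2)\|\Delta x\|^2$.

For $\lambda\ge\Lambda(t_0/2)$, define $t_\lambda\le t_0$ by $\Lambda(t_\lambda)=\lambda$. Only pairs with $\|\Delta x\|<t_\lambda$ can contribute a positive term to $\varepsilon(\lambda)$. Thus $\varepsilon(\lambda)\le\lambda t_\lambda^2$, that is,

$$\sqrt{\lambda\,\varepsilon(\lambda)}\le\lambda t_\lambda. \tag{9}$$

We can now prove the first existence theorem.

*Theorem 1* — Let $F:K\to H$ be a hemicontinuous uniform P-function with constant $c$. Suppose that $F$ has one-sided rate $Ac\log^2(1/t)$ for some $0<A<4$. Then, for every $q\in H$, problem (1) for $F+q$ has exactly one solution $z(q)$, and

$$\|z(q)-z(q')\|\le\|q-q'\|/c.$$

PROOF : Take two pairs in $\Gamma$ and a number $\lambda\ge0$. Put $Z=\Delta y+\lambda\Delta x$, and let $S$ be the set on which $\Delta x\,\Delta y>0$. On $S$ we have

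$$\Delta x\,Z\ge\Delta x\,\Delta y>0,\qquad Z^2\ge4\lambda\,\Delta x\,\Delta y.$$

By (2) and (6), these give $\|Z1_S\|\ge m\|\Delta x\|$, where $m=\max\{c,2\sqrt{c\lambda}\}$. Consequently

$$\langle\Delta x,Z\rangle\ \ge\ -\|\Delta x\|\,\|Z1_{S^c}\|\ \ge\ -\frac{\|Z1_S\|\,\|Z1_{S^c}\|}{m}\ \ge\ -\frac{\|Z\|^2}{2m}.$$

So (7) holds with $\rho=1/(2m)\le1/(4\sqrt{c\lambda})$, and Lemma 2 yields

$$h(0)\le h(\lambda)\exp\big(\tfrac12\sqrt{\lambda/c}\,\big). \tag{10}$$

Choose $\theta>1$ with $\theta A<4$, and put $R=\sqrt{\lambda/(Ac)}$, so that $t_\lambda=e^{-R}$. For large $\lambda$, (9) gives

$$\Sigma\le\lambda\sum_{j\ge0}\theta^j\exp(-\theta^{j/2}R)\le C'\lambda e^{-R},$$

with $C'$ independent of $\lambda$. By Lemma 3, $\Gamma$ is closed. The same lemma, together with (10) at $\theta\lambda$, gives

$$h(0)\le C''\lambda\exp\big(-R\,(1-\tfrac12\sqrt{\theta A}\,)\big).$$

Letting $\lambda\to\infty$, we conclude that $h(0)=0$.

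There are thus pairs $(x_k,y_k)\in\Gamma$ with $y_k\to-q$. The inequality $\|\Delta y\|\ge c\|\Delta x\|$, proved above, shows that $\{x_k\}$ converges. Its limit is a solution because $\Gamma$ is closed. The same inequality gives uniqueness and the Lipschitz estimate. ∎

*Corollary 1* — Problem (1) has a unique solution if $F$ is a hemicontinuous uniform P-function and either $F+LI$ is monotone for some $L$, or $\|\Delta F\|=o\big(\|\Delta x\|\log^2(1/\|\Delta x\|)\big)$ uniformly as $\|\Delta x\|\to0$.

*Remark 1* : The case of a strongly monotone $F$ is the theorem of Browder (1965) and Hartman and Stampacchia (1966) for the cone $K$.

For $P_*(\kappa)$-maps, $h$ can decrease only like a power of $\lambda$, so a much weaker regularity condition suffices.

*Theorem 2* — Let $F:K\to H$ be a hemicontinuous $P_*(\kappa)$-map with one-sided rate $Ct^{\alpha-1}$, where

$$1>\alpha>\alpha_\kappa=\left(\frac{\sqrt{1+4\kappa}-1}{\sqrt{1+4\kappa}+1}\right)^2.$$

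Then, for every $\lambda>0$ and $q\in H$, problem (1) for $F+\lambda I+q$ has exactly one solution. If $F$ is also a $\varphi$-uniform P-function for some gauge $\varphi$, then (1) for $F$ itself has exactly one solution.

PROOF : Put $k=2\kappa/(1+2\kappa)$. By (4) and (6), any two pairs in $\Gamma$ satisfy

$$\langle\Delta x,\Delta y\rangle\ge-k\int|\Delta x\,\Delta y|\,d\mu\ge-k\|\Delta x\|\,\|\Delta y\|.$$

Let $\lambda>0$ and $Z=\Delta y+\lambda\Delta x$, and write $a=\lambda\|\Delta x\|$, $b=\|\Delta y\|$. Then

$$\|Z\|^2\ge a^2+b^2-2kab\ge(1-k^2)a^2. \tag{11}$$

Define $\rho_0\ge0$ by $1+2\rho_0=(1-k^2)^{-1/2}$. Then

$$\lambda\langle\Delta x,Z\rangle+\rho_0\|Z\|^2\ge(1+\rho_0)a^2+\rho_0b^2-(1+2\rho_0)kab\ge0,$$

because $4\rho_0(1+\rho_0)=k^2(1+2\rho_0)^2$. So (7) holds with $\rho(\lambda)=\rho_0/\lambda$. By Lemma 2,

$$h(\lambda)\le h(\lambda')\,(\lambda'/\lambda)^{\rho_0}\quad\text{for }\lambda'>\lambda.$$

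On the other hand, $\lambda't_{\lambda'}$ is a constant multiple of $(\lambda')^{-\alpha/(1-\alpha)}$. By (9) and Lemma 3 with $\theta=2$, the set $\Gamma$ is closed and

$$h(\lambda')=O\big((\lambda')^{-\alpha/(1-\alpha)}\big)\quad\text{as }\lambda'\to\infty.$$

A direct computation gives $\rho_0/(1+\rho_0)=\alpha_\kappa$, so $\alpha/(1-\alpha)>\rho_0$. Hence $h(\lambda)=0$.

Choose pairs $(x_n,y_n)\in\Gamma$ with $y_n+\lambda x_n\to-q$. By (11) they converge, and the limit gives a solution. Uniqueness also follows from (11).

Now assume (3), and let $x_\lambda$ be the solution for $F+\lambda I$. Since $x_\lambda F(x_\lambda)\le0$ a.e., comparison with the point $0$ gives

$$\varphi(\|x_\lambda\|)\le\|x_\lambda\|\,\|F(0)\|.$$

So the $x_\lambda$ are bounded, and the pairs $(x_\lambda,-\lambda x_\lambda)\in\Gamma$ have second components tending to zero as $\lambda\to0$. On $\Gamma$ we have $\varphi(\|\Delta x\|)\le\|\Delta x\|\,\|\Delta y\|$. Hence $x_\lambda$ converges as $\lambda\to0$, and its limit is the only solution of (1). ∎

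*Remark 2* : When $\kappa=0$, the rate condition is automatic, and the first assertion is Minty's theorem for $F$ plus the normal cone of $K$. Hölder exponent $1/2$ suffices for every $\kappa\le8$. For matrices, (11) is the upper bound in Theorem 1.1 of Ma *et al.* (2026).

On an atomic space, neither a rate nor a quadratic gauge is needed.

*Theorem 3* — Let $\mu$ be purely atomic, and let $F:K\to H$ be a continuous $\varphi$-uniform P-function. Then (1) has exactly one solution.

PROOF : After rescaling the coordinates, $H$ is $\ell^2$ or $R^n$. Uniqueness follows from (3) and (6).

By (3), any $x\in K$ with $x_kF_k(x)\le0$ for all $k$ satisfies

$$\varphi(\|x\|)\le\|x\|\,\|F(0)\|.$$

These points therefore form a bounded set. Lemma 2 of Parida and Roy (1982), with its proof, shows that a continuous problem in $R^N$ with no solution has such points of arbitrarily large norm. This settles the case $H=R^n$.

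In $\ell^2$, it shows that the problem on the first $N$ coordinates, with the others set to zero, has a solution $x^N$. These solutions are bounded, so a subsequence converges weakly to some $x\in K$.

Let $u$ be the truncation of $x$ to its first $M$ coordinates. For $N\ge M$, we have $(u_k-x^N_k)F_k(x^N)\ge0$ for every $k$. Hence

$$\varphi(\|x^N-u\|)\le\sum_k\big((u_k-x^N_k)F_k(u)\big)^+.$$

The tails of this sum are small uniformly in $N$, by the Cauchy–Schwarz inequality. Along the subsequence it therefore tends to

$$\sum_k\big((u_k-x_k)F_k(u)\big)^+\le\|u-x\|\,\|F(u)\|,$$

which tends to zero as $M\to\infty$. Thus the subsequence converges to $x$ in norm, and $x$ solves (1) by continuity. ∎

We turn to the failure of Theorem 3 on spaces that are not purely atomic. The idea is to add to the identity a series of high, rare spikes, placed almost independently of the argument $x$.

The next lemma decides where to place them. It is a variant of the tail-shifting device used to construct maps without fixed points, as in Kakutani (1943) and Benyamini and Sternfeld (1983).

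Consider a probability space with an increasing sequence of $\sigma$-algebras $\mathcal F_0,\mathcal F_1,\dots$ that generates its $\sigma$-algebra. Let $E_n$ denote conditional expectation given $\mathcal F_n$. For $t>0$, let $m_t(x)$ be the least $n$ with $\|x-E_nx\|<t$.

*Lemma 4* — For each $t>0$ there is a map $\gamma:L^2\to\ell^2$, with coordinates $\gamma_n(x)\in[0,1]$ for $n\ge0$, such that

(a) $\gamma_n(x)=0$ for $n<m_t(x)$,

(b) $1/16\le\|\gamma(x)\|^2\le2$, and

(c) $\|\Delta\gamma\|\le3\|\Delta x\|/t$.

PROOF : Put $v_0=t$, $v_n=\|E_nx-E_{n-1}x\|$ for $n\ge1$, and $a_n=\|x-E_nx\|$. Then $a_n^2=\sum_{k>n}v_k^2$. Define

$$f_n=\min\{v_n/t,1\},\qquad g_n=(1-a_n/t)^+,\qquad\gamma_n=f_ng_n.$$

Property (a) is clear. With $m=m_t(x)$, we have $\sum_{n\ge m}f_n^2\le1+a_m^2/t^2\le2$, which gives the upper bound in (b).

If $k$ is the first index with $a_k\le t/2$, then $\sum_{n\ge k}v_n^2\ge t^2/4$. Hence $\sum_{n\ge k}f_n^2\ge1/4$, while $g_n\ge1/2$ for $n\ge k$. This gives the lower bound.

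For (c), assume $m_t(x)\le m_t(x')$ and write $\Delta\gamma=f(x)\,\Delta g+g(x')\,\Delta f$. Here $\Delta g_n=0$ for $n<m_t(x)$, and $|\Delta g_n|\le\|\Delta x\|/t$ for all $n$. Also $\|\Delta f\|\le\|\Delta x\|/t$, by orthogonality of the martingale differences. So $\|\Delta\gamma\|\le(\sqrt2+1)\|\Delta x\|/t$. ∎

*Theorem 4* — Suppose that $H$ is separable and $\mu$ is not purely atomic. Let $\Lambda:(0,\infty)\to[2,\infty)$ be nonincreasing, with $\Lambda(t)\to\infty$ as $t\to0$. Then there are a gauge $\varphi$ and a uniformly continuous $\varphi$-uniform P-function $F:K\to H$ such that $F-I$ is bounded,

$$\|\Delta F\|\le\Lambda(\|\Delta x\|)\,\|\Delta x\|\quad\text{for all }x\ne x', \tag{12}$$

and (1) has no solution.

PROOF : *Step 1: reduction.* It suffices to construct $F$ on the nonatomic part of the space and to use the identity on the atomic part. This replaces $\varphi(t)$ by $\min\{\varphi(t/2),t^2/4\}$ and does not affect the proof of (12) below.

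By a change of density and the isomorphism theorem for separable nonatomic measure algebras (Halmos 1950, §41), we may then assume that $\mu$ is the joint law $P$ of independent variables $U_{j,n}$ and $\Theta_{j,n}$, $j,n\ge1$. Here $U_{j,n}$ is uniform on $(0,1)$ and $\Theta_{j,n}$ is uniform on $(0,2\pi)$. Let $\mathcal F_n$ be generated by the variables whose second index is at most $n$.

*Step 2: the map.* For $j\ge1$ define recursively

$$\delta_j=2^{-j},\qquad s_j=2+4\sum_{k<j}b_k,\qquad b_j=64s_j^2/\delta_j,$$

and put

$$\beta_j=\frac{\delta_j^2}{4s_j^2},\qquad\tau_j=\frac{\delta_j}{128},\qquad L_j=b_j\Big(1+\frac{240}{\tau_j\sqrt{\beta_j}}\Big).$$

Choose $r_j\in(0,1/16]$ with $\Lambda(r_j)\ge2^{j+1}L_j$. Then choose positive numbers $p_j$ so small that

$$p_j\le\beta_j/8,\qquad p_{j+1}\le\beta_jp_j/6400,\qquad 2b_j\sqrt{2p_j}\le2^{-j}r_j. \tag{13}$$

Let $\gamma^j$ be the map of Lemma 4 for $t_j=\tau_j\sqrt{\beta_jp_j}/40$. Define

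$$A_{j,n}(x)=\Big(1-\frac{U_{j,n+1}}{p_j\,\gamma^j_n(x)^2}\Big)^+,\qquad W_j(x)=\sum_{n\ge0}A_{j,n}(x)\,e^{\mathrm i\Theta_{j,n+1}},$$

where $A_{j,n}(x)=0$ if $\gamma^j_n(x)=0$. We say that $x$ has a *spike* at $(j,n)$ on the event $A_{j,n}(x)>0$. This event has probability $p_j\gamma^j_n(x)^2$.

Let $\Pi$ be the nearest-point projection of the complex plane onto the closed unit disc. Put

$$N_j(x)=b_j\operatorname{Re}\big[\Pi(W_j(x))\,e^{\mathrm ix/s_j}\big],\qquad N=\sum_{j\ge1}N_j,\qquad F(x)=x-1+N(x).$$

We have $|N_j(x)|\le b_j$, and $N_j(x)=0$ outside an event of probability at most $2p_j$. By (13), the series for $N$ converges uniformly in $L^2$, and

$$\|\Delta N_j\|\le2^{-j}r_j,\qquad\sum_{k\ge j}\|\Delta N_k\|\le\delta_j/8. \tag{14}$$

We also have the pointwise bound

$$\sum_{k<j}2|N_k(x)|\le s_j/2-1. \tag{15}$$

*Step 3: the modulus of continuity.* Let $U$ be uniform on $(0,1)$, and let $0<p<1$. The derivative of $(1-U/(p\gamma^2))^+$ with respect to $\gamma\in(0,1]$ has squared $L^2$ norm $4p/3$. The independent phases make the terms of $\Delta W_j$ orthogonal. Hence

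$$\|\Delta W_j\|\le2\sqrt{p_j}\,\|\Delta\gamma^j\|\le6\sqrt{p_j}\,\|\Delta x\|/t_j,$$

and so $\|\Delta N_j\|\le L_j\|\Delta x\|$. In particular, $F$ is uniformly continuous.

Use this bound when $\|\Delta x\|\le r_j$, and (14) otherwise. In both cases

$$\|\Delta N_j\|\le2^{-j-1}\Lambda(\|\Delta x\|)\,\|\Delta x\|.$$

Summing over $j$ and using $\Lambda\ge2$ gives (12).

*Step 4: spikes of a prescribed sign.* Fix $j$, and omit it as a subscript of $\delta,s,b,\beta,\tau,p,t$. Let $x,x'$ satisfy $m=m_t(x)\ge m_t(x')$. Put $\tilde x=E_mx$ and $\tilde x'=E_mx'$, and let

$$D=\{|x-\tilde x|>\tau\}\cup\{|x'-\tilde x'|>\tau\}.$$

By Chebyshev's inequality, $P(D)\le2t^2/\tau^2=\beta p/800$.

*Claim.* Let $B\in\mathcal F_m$ have $P(B)\ge5\beta/4$, and let $\sigma$ be an $\mathcal F_m$-measurable sign. Suppose that either $\iota=0$, or $\iota=1$ and $\delta/4\le|\tilde x-\tilde x'|\le s$ on $B$. Then

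$$\sigma\,\big(N(x)-\iota N(x')\big)\ge2$$

on a subset of $B\setminus D$ of probability at least $\beta p/400$.

To prove this, remove from $B$ the event that $x'$ has a spike at some $(j,n)$ with $n<m$. That event belongs to $\mathcal F_m$ and has probability at most $2p\le\beta/4$. We are left with $B_1\in\mathcal F_m$ such that $P(B_1)\ge\beta$. By Lemma 4(a), $x$ has no spike at any such $(j,n)$.

For $n\ge m$ put

$$\zeta_n=A_{j,n}(x)\,e^{\mathrm i\tilde x/s}-\iota A_{j,n}(x')\,e^{\mathrm i\tilde x'/s}.$$

Let $G_n$ be the part of $B_1$ on which the following three conditions hold:

- $U_{j,n+1}\le p\,\gamma^j_n(x)^2/2$, so that $A_{j,n}(x)\ge1/2$;
- neither $x$ nor $x'$ has a spike at any $(j,l)$ with $l\ge m$ and $l\ne n$;
- $\sigma\operatorname{Re}(e^{\mathrm i\Theta_{j,n+1}}\zeta_n)\ge|\zeta_n|/2$.

The first two conditions are independent of each other and of $\mathcal F_m$. The second has probability at least $1-4p\ge1/2$. The phase $\Theta_{j,n+1}$ is independent of all the other variables that occur, so the third condition has conditional probability at least $1/3$. The $G_n$ are disjoint, and Lemma 4(b) gives

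$$P\Big(\bigcup_nG_n\Big)\ge\beta\cdot\frac p{32}\cdot\frac12\cdot\frac13=\frac{\beta p}{192}.$$

On $G_n$ we have $|\zeta_n|\ge\delta/(16s)$. For $\iota=0$ this is clear. For $\iota=1$ it follows from

$$|\zeta_n|\ge A_{j,n}(x)\,\big|\sin\big((\tilde x-\tilde x')/s\big)\big|.$$

On $G_n$, each of the sums $W_j(x)$ and $W_j(x')$ has at most one nonzero term, so $\Pi$ leaves it unchanged. On $G_n\setminus D$ we therefore obtain

$$\sigma\,\big(N_j(x)-\iota N_j(x')\big)\ge b\Big(\frac{\delta}{32s}-\frac{2\tau}s\Big)=s.$$

The event that $x$ or $x'$ has a spike at some $(k,l)$ with $k>j$ has probability at most $4\sum_{k>j}p_k\le\beta p/800$. Remove this event and $D$ from $\bigcup_nG_n$. At least $\beta p/400$ remains. On what remains, the terms with $k>j$ vanish, and (15) gives

$$\sigma\,\big(N(x)-\iota N(x')\big)\ge s/2+1\ge2.$$

This proves the claim.

*Step 5: the P-property.* Let $d=\|\Delta x\|>0$. If $d\ge1$, then (14) gives $\langle\Delta x,\Delta F\rangle\ge d^2/2$.

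Otherwise choose $j$ with $\delta_j\le d<2\delta_j$, and use the notation of Step 4, interchanging $x$ and $x'$ if necessary. Let $T=\{|\Delta x|>s-1\}$ and $a=\|\Delta x\,1_T\|$.

Suppose first that $a\ge d/2$. By (15), the terms $\Delta N_k$ with $k<j$ have total absolute value at most $|\Delta x|/2$ on $T$. Together with (14), this gives

$$\int_T\Delta x\,\Delta F\,dP\ge a^2/2-a\delta/8\ge d^2/16.$$

Suppose next that $a<d/2$. The integral of $(\Delta x)^2$ over the set $\{\delta/2\le|\Delta x|\le s-1\}$ is then at least $\delta^2/2$, so this set has probability at least $2\beta$. Apart from $D$, it is contained in

$$B=\{\delta/4\le|\tilde x-\tilde x'|\le s\}.$$

Hence $P(B)\ge5\beta/4$. Apply the claim with $\iota=1$ and with $\sigma$ the sign of $\tilde x-\tilde x'$. On the resulting set, $\sigma\Delta x\ge\delta/8$ and $\sigma\Delta N>0$, so $\Delta x\,\Delta F\ge\delta^2/64$.

In both cases

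$$\int(\Delta x\,\Delta F)^+dP\ge\beta_jp_j\delta_j^2/25600.$$

These bounds decrease with $j$. Taking them as the values of $\varphi$ on the intervals $[\delta_j,2\delta_j)$, and putting $\varphi(t)=t^2/2$ for $t\ge1$, defines a gauge for which (3) holds.

*Step 6: there is no solution.* A solution of (1) would satisfy $x=(1-N(x))^+$. In particular, $x=1$ outside an event of probability at most $4p_1$.

In Step 4 take $j=1$, $x'=x$ and $B=\{|\tilde x-1|\le\tau\}$. Then $P(B)\ge1-4p_1-P(D)\ge1/2$. Apply the claim with $\iota=0$ and $\sigma=-1$. It gives an event of positive probability on which $|x-1|\le2\tau<1$ and $N(x)\le-2$. On this event $x=(1-N(x))^+\ge3$, a contradiction. ∎

*Corollary 2* — Let $H$ be separable. Problem (1) is solvable for every gauge $\varphi$ and every continuous $\varphi$-uniform P-function if and only if $\mu$ is purely atomic.

*Remark 3* : The rate $\Lambda$ in Theorem 4 may tend to infinity as slowly as we please. Hence the quadratic bound (2) in Theorem 1 cannot be replaced by an arbitrary gauge, and condition (4) cannot be omitted from the last assertion of Theorem 2. By contrast, continuous uniformly monotone maps give solvable problems for every gauge and every measure. The nearest counterexample that we know of is the continuous expansive map of Hilbert space that is not onto, constructed by Ives and Preiss (2021) in answer to a question of Nirenberg. It does not concern the P-property.

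*Remark 4* : We have not determined whether continuity alone suffices under the quadratic condition (2) when $\mu$ is nonatomic. In particular, we do not claim that the constant $4$ in Theorem 1 or the exponent $\alpha_\kappa$ in Theorem 2 is best possible. We also do not know whether the map in Theorem 4 can be chosen to be Lipschitz.

## REFERENCES

Benyamini, Y., and Sternfeld, Y. (1983). Spheres in infinite-dimensional normed spaces are Lipschitz contractible. *Proc. Amer. Math. Soc.*, **88**, 439–45.

Borwein, J. M., and Dempster, M. A. H. (1989). The linear order complementarity problem. *Math. Oper. Res.*, **14**, 534–58.

Browder, F. E. (1965). Nonlinear monotone operators and convex sets in Banach spaces. *Bull. Amer. Math. Soc.*, **71**, 780–85.

Burachik, R. S., Iusem, A. N., and Svaiter, B. F. (1997). Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Anal.*, **5**, 159–80.

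Debrunner, H., and Flor, P. (1964). Ein Erweiterungssatz für monotone Mengen. *Arch. Math.*, **15**, 445–47.

Halmos, P. R. (1950). *Measure Theory*. Van Nostrand, New York.

Hartman, P., and Stampacchia, G. (1966). On some non-linear elliptic differential-functional equations. *Acta Math.*, **115**, 271–310.

Isac, G. (1992). *Complementarity Problems*. Lecture Notes in Mathematics 1528, Springer, Berlin.

Ives, D., and Preiss, D. (2021). Solution to a problem of Nirenberg concerning expansive maps. *Proc. Amer. Math. Soc.*, **149**.

Kakutani, S. (1943). Topological properties of the unit sphere of a Hilbert space. *Proc. Imp. Acad. Tokyo*, **19**, 269–71.

Kannan, M. R., and Sivakumar, K. C. (2016). On certain positivity classes of operators. *Numer. Funct. Anal. Optim.*, **37**, 206–24.

Karamardian, S. (1972). The complementarity problem. *Math. Programming*, **2**, 107–29.

Kirszbraun, M. D. (1934). Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, **22**, 77–108.

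Kojima, M., Megiddo, N., Noma, T., and Yoshise, A. (1991). *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Computer Science 538, Springer, Berlin.

Ma, H., Végh, L. A., and Vladu, A. (2026). Newton steps are faster for linear complementarity problems. arXiv:2611.07815.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, **29**, 341–46.

Moré, J. J. (1974). Coercivity conditions in nonlinear complementarity problems. *SIAM Rev.*, **16**, 1–16.

Parida, J., and Roy, K. L. (1982). An existence theorem for the nonlinear complementarity problem. *Indian J. pure appl. Math.*, **13**, 615–19.

Valentine, F. A. (1945). A Lipschitz condition preserving extension for a vector function. *Amer. J. Math.*, **67**, 83–93.

Zhao, Y. B., and Han, J. (1999). Exceptional family of elements for a variational inequality problem and its applications. *J. Global Optim.*, **14**, 313–30.
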